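# THE MINIMAX PRICE OF LOSS DESIGN FOR FINITE-SAMPLE DECISION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designed loss scores each candidate on each observation and selects the smallest total. We determine how much this restriction can cost against arbitrary selection procedures. For every convex family of task laws, bank of $M$ candidates, sample size, and task distribution, some loss has meta-risk at most $416M$ times the unrestricted minimax regret. The loss comes from a regularized logistic regression, and an auxiliary coin makes it exactly population preserving at arbitrarily small cost. The linear factor is necessary. In a model with eight outcomes and two centered controls, every loss has worst-case regret $\Omega(M)$ times the minimax value at all large sample sizes, which costs a factor of order $M^2$ in data. For infinite banks, loss design can fail altogether. We construct a problem that is learnable under every distribution at rate $\sqrt{\log m/m}$, although every loss has worst-case regret at least $1/8$ at every sample size $m$.

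## 1 INTRODUCTION

Much of decision-focused learning improves decisions by changing the training loss while keeping empirical minimization as the learning rule (Elmachtoub & Grigas, 2022; Shah et al., 2022). Anonymous (2027) isolates the finite-sample side of this program. Adding centered controls to a loss leaves population comparisons intact but changes which candidate a sample selects, and the best such correction in an affine family can be learned across tasks. These guarantees compare one loss with another. As Appendix C.3 of that paper observes, they give no comparison with unrestricted procedures. How close can the best possible loss come to the best possible procedure?

Classical theory suggests that little is lost. One additive statistic is nearly optimal for testing two convex hypotheses, and for estimating one linear functional over a convex model. With more candidates, however, a loss must express all pairwise comparisons as differences of $M$ scores. Good comparisons for separate pairs need not fit together in this way. Estimating every welfare difference does not settle the matter, because selection can be far easier than estimation.

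We give three results. First, the best loss is always within a factor $O(M)$ of minimax over a convex model, with no dependence on dimension, margins, or sample size. Second, the factor $M$ is attained by a small control-variate model. There the controls reduce the regret of a two-stage procedure by a factor of order $M$, but improve the best loss by only a constant. Third, there is a learnable problem with a countable bank that no loss learns. Both lower bounds allow losses that are nonconvex, biased, randomized, and designed with full knowledge of the task distribution.

**Relation to prior theory.** Near-optimal additive tests for two convex hypotheses go back to Le Cam (1973) and Birgé (1984). For one linear functional, Donoho & Liu (1991) related minimax risk to a two-point modulus, and Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) attained it with additive estimators. For many decisions, Goldenshluger et al. (2015) aggregate separate pairwise tests, and Foster et al. (2022) reoptimize their estimator in every round. Neither procedure minimizes one fixed loss. Daniely et al. (2012) show that pairwise linear classifiers are more expressive than maximizers of linear scores, but do not compare regret over a convex model.

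Direct empirical minimization can fail on learnable problems where regularization succeeds (Shalev-Shwartz et al., 2010), and Sridharan (2012, Section 3.8) asks whether a generic learner has such a simple form. In multiclass learning, all proper learners can fail (Daniely & Shalev-Shwartz, 2014), as can all local regularizers (Hou, 2026). Our infinite-bank problem has a proper learner, and the impossibility ranges over the loss itself. Borrowed proof devices are credited where they appear.

## 2 TASK MODEL AND THE PRICE OF A LOSS

A task is a law $P$ on a standard Borel space $\mathcal O$. The bank consists of $M\ge2$ candidates with measurable welfares $w_i:\mathcal O\to[0,1]$. For a finite signed measure $x$, write

$$W_i(x)=\int w_i\,dx,\qquad F(x)=\max_iW_i(x),\qquad B_i(x)=F(x)-W_i(x).$$

Candidate $i$ is *optimal at* $x$ if $B_i(x)=0$. A model $\mathcal P$ is a set of tasks. We call it *convex* if it contains every mixture of its members; on a finite alphabet this is ordinary convexity. The set of all laws is convex, as is the set of laws under which given bounded controls are conditionally centered.

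A procedure maps $D_m=(O_1,\dots,O_m)\sim P^m$ to a candidate $\widehat\imath$, possibly at random. The minimax regret is

$$R_m^\star(\mathcal P)=\inf_{\widehat\imath}\ \sup_{P\in\mathcal P}\ \mathbb E_{P^m}B_{\widehat\imath}(P).$$

A *loss* is any measurable real function $S(i,O)$. It selects the first minimizer of $\sum_jS(i,O_j)$ in a fixed order of the bank. Anonymous (2027) lets losses depend on candidates through their reports; the two conventions agree when distinct candidates issue distinct reports. Let $R_{P,m}(S)$ be the expected regret of this selector. For a task distribution $\Pi$ on $\mathcal P$, its meta-risk is $\mathcal R_{\Pi,m}(S)=\mathbb E_{P\sim\Pi}R_{P,m}(S)$. We study the price

$$\Gamma(M)=\sup\ \frac{\inf_S\mathcal R_{\Pi,m}(S)}{R_m^\star(\mathcal P)}. \tag{1}$$

The supremum ranges over banks of size $M$, convex models, task distributions, and sample sizes with $R_m^\star(\mathcal P)>0$.

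The direct loss is $S_0(i,O)=-w_i(O)$. A loss is *population preserving* if its expected pairwise differences equal those of $S_0$ on every task. This requirement costs nothing once an independent coin is attached to each observation.

**Proposition 1 (Population preservation by a coin).** *Let $S$ be bounded, let $0<\epsilon<1$, and let $\xi$ be an independent Bernoulli variable with mean $p=\epsilon/m$. Then*

$$S'=S_0+(\xi/p-1)(S_0-S)$$

*is population preserving, and $R_{P,m}(S')\le R_{P,m}(S)+\epsilon$ for every $P$.*

*Proof.* The control $\xi/p-1$ is centered conditionally on $O$. With probability at least $1-\epsilon$, all $m$ coins vanish and $S'=S$ on the sample. □

Some such enlargement is needed. Take all laws on $\{0,1\}$, with $w_1=1/2$ and $w_2=(1/2+\delta)\mathbf 1\{O=0\}$. Candidate 1 always has regret at most $\delta$. Without a coin, population preservation forces the comparisons of $S_0$, whose regret at $P(O=1)=1/(2m)$ is at least $1/(8m)-\delta/2$. The ratio is unbounded as $\delta\downarrow0$.

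## 3 A LINEAR MINIMAX GUARANTEE

The upper bound competes with the hardest pair of tasks. Write two laws as $z+u$ and $z-u$, and set $\chi(z,u)=\int(du/dz)^2\,dz$. The cost of using one candidate for two measures is

$$G(x,y)=\min_i\{B_i(x)+B_i(y)\}=F(x)+F(y)-F(x+y).$$

Define the two-task modulus

$$\omega_m=\sup\{G(z+u,z-u):\ z\pm u\in\mathcal P,\ \chi(z,u)\le1/(8m)\}. \tag{2}$$

**Theorem 1 (Linear minimax guarantee).** *For every convex model $\mathcal P$, task distribution $\Pi$ on $\mathcal P$, and $m\ge1$, there is a bounded deterministic loss $S$ with*

$$\mathcal R_{\Pi,m}(S)\le104M\,\omega_m\le416M\,R_m^\star(\mathcal P).$$

**Proof sketch and interpretation.** Group tasks by their optimal candidate, and merge groups that one candidate serves almost as well. Fit a multinomial logistic regression of the group on the empirical measure. Its first-order conditions force the average task routed to any set of groups to be close to the average task belonging to that set. We then give each group the candidate that is optimal midway between its two averages. The merging step ensures that these candidates are distinct, so the fitted scores define a loss.

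The main difficulty is that nearby tasks can have very different welfare gaps. The modulus controls only comparisons between candidates that are simultaneously optimal. We therefore move the routing errors through such ties until they reach one candidate, where they cancel. Combining errors whenever they meet limits the number of moves to $M-1$. Complete proofs are in Appendix A.

The only optimization over functions in this construction is convex. Anonymous (2027, Theorem 3) shows that convex comparison criteria can be arbitrarily worse than the best correction on a given task. Theorem 1 shows that a convex fit, combined with merging and relabeling, does have a bounded ratio against the minimax benchmark.

**Corollary 1 (Unknown task distribution).** *Suppose also that $\mathcal O$ has $s$ elements.*

*(i) There is a random loss, drawn independently of the task, with $\sup_{P\in\mathcal P}\mathbb E_SR_{P,m}(S)\le416MR_m^\star(\mathcal P)$.*

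*(ii) For a universal constant $C$, direct episodic fitting on $N$ independent tasks from $\Pi$ returns, with probability at least $1-\delta$, a loss $\widehat S$ with*

$$\mathcal R_{\Pi,m}(\widehat S)\le416MR_m^\star(\mathcal P)+C\sqrt{\frac{sM\log(2M)+\log(2/\delta)}{N}}.$$

## 4 A CYCLIC OBSTRUCTION FOR CENTERED CONTROLS

**Theorem 2 (The linear factor is necessary).** *For every integer $K\ge5$, there are a bank of $3K+1$ candidates and two bounded controls on an eight-point alphabet with the following properties. Let $\mathcal P$ contain all laws that center both controls. For every $m\ge K^{12}$,*

$$R_m^\star(\mathcal P)\le\frac{10}{K^2\sqrt m},\qquad \sup_{P\in\mathcal P}R_{P,m}(S_0)\le\frac{2}{K\sqrt m},$$

*and there is a distribution $\Pi_m$ on six tasks in $\mathcal P$ such that*

$$\inf_S\mathcal R_{\Pi_m,m}(S)\ge\frac1{102K\sqrt m}.$$

*The infimum may include losses with auxiliary randomness. Together with Theorem 1, this gives*

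$$M/4080\le\Gamma(M)\le416M\qquad(M\ge16).$$

**Proof sketch and interpretation.** A candidate chooses one of three options and a stake in it. A binary signal is always observed, while a three-valued state is rarely revealed. In each state two options compete, and the signal decides between them. A positive signal favors option 1 over 2 in one state, 2 over 3 in the next, and 3 over 1 in the last.

A procedure can identify the state and then apply the right control coefficient. A loss cannot let the unrevealed observations favor all three sides of the cycle, so it must rely on the rare revealed ones. The $K$ stake levels keep the whole convex model easy for the procedure, because a noisy estimate of the best return moves the stake by only one small step. Appendix B gives the construction.

Both rates are proportional to $m^{-1/2}$. Reaching a small worst-case regret with a loss therefore takes order $M^2$ times as many observations as necessary. The successful procedure itself uses a population-preserving comparison. Its advantage comes from choosing that correction after looking at the target sample.

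## 5 INFINITE BANKS AND LEARNABILITY

For a finite bank, Theorem 1 shows that the best loss has vanishing meta-risk whenever minimax regret vanishes. This fails for countable banks, even without side information. Here maxima over the bank become suprema, and a sample on which a loss has no minimizer incurs regret one.

**Theorem 3 (A learnable problem that no loss learns).** *There are a countable alphabet and a countable bank with $\{0,1\}$-valued welfares such that, for the model $\mathcal P$ of all laws and every $m\ge1$,*

$$R_m^\star(\mathcal P)\le\frac3m+\sqrt{\frac{\log(m^3+2)}{2m}}.$$

*Nevertheless, for every $m$ there is a finitely supported $\Pi_m$ with $\inf_S\mathcal R_{\Pi_m,m}(S)\ge1/8$. Every task in its support has a candidate of welfare one. The infimum may include losses with auxiliary randomness.*

Candidates are sets, and welfare is the probability that a set covers. Three sample points always suffice to name a candidate with maximal empirical coverage, which gives the upper bound. For the lower bound, we couple four samples. Two require one candidate and two require another, yet the two pairs contain the same observations. No additive score can get all four right. A penalty on candidates can be absorbed into a loss, so the theorem also covers every additively regularized empirical minimizer. Appendix C gives the proof.

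## 6 CONCLUSION

Over convex task models, the worst-case price of selecting by a designed loss is $\Theta(M)$. Population preservation adds nothing to this price when a coin is available. The cost comes from fixing one additive score per candidate, and for infinite banks it can rule out learning. The upper bound is relative to minimax regret, and its loss depends on the sample size. We have not shown that a single deterministic loss attains the factor $O(M)$ uniformly over the model; Corollary 1 uses a random one.

## A PROOF OF THE MINIMAX GUARANTEE

### A.1 TWO-TASK BOUNDS

Write $\omega=\omega_m$. Let $\mathcal C=\{tP:t\ge0,\ P\in\mathcal P\}$, and let $|x|$ be the mass of $x\in\mathcal C$. The measures at which a given candidate is optimal form a convex cone. Call $(z,u)$ a *chord* if $z\ne0$, $z\pm u\in\mathcal C$, and $u(\mathcal O)=0$. By homogeneity, every chord satisfies

$$\chi(z,u)\le\frac{|z|}{8m}\quad\Longrightarrow\quad F(z+u)+F(z-u)-2F(z)\le\omega|z|. \tag{3}$$

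Suppose $(z,u)$ is a chord, $x-\sigma z\in\mathcal C$, and $0<h\le\sigma$. Then $x\pm hu=(x-\sigma z)+(\sigma-h)z+h(z\pm u)$ lies in $\mathcal C$. Thus $(x,hu)$ is a chord, and $x\ge\sigma z$ gives

$$\chi(x,hu)\le(h^2/\sigma)\,\chi(z,u). \tag{4}$$

When $|z|=1$, the Hellinger affinity of $z+u$ and $z-u$ is $\int\sqrt{1-(du/dz)^2}\,dz\ge1-\chi(z,u)$. Affinity is multiplicative over products, and squared total variation is at most one minus squared affinity. Hence

$$\mathrm{TV}\big((z+u)^n,(z-u)^n\big)\le\sqrt{2n\chi(z,u)}. \tag{5}$$

For a pair in (2), the two sample laws therefore have common mass at least $1/2$. The two regrets of any procedure sum to at least $G(z+u,z-u)/2$. This is Le Cam's two-point bound,

$$\omega\le4R_m^\star(\mathcal P). \tag{6}$$

The next lemma handles chords of small mass, whose normalized endpoints may be easy to distinguish.

**Lemma 1 (Chords of small mass).** *If a chord has $|z|\le1$ and $\chi(z,u)\le2/m$, then $G(z+u,z-u)\le48\omega$.*

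*Proof.* Put $p=|z|$ and $f(t)=F(z+tu)$ on $[-1,1]$. For $|t|<1$, set $d=1-|t|$ and $h=\min\{d,\sqrt{pd/16}\}$. Write $\Delta f(t)=f(t+h)+f(t-h)-2f(t)$. Since $z+tu-dz\in\mathcal C$, (4) gives $\chi(z+tu,hu)\le p/(8m)$. By (3), $\Delta f(t)\le\omega p$.

The function

$$\psi(t)=2\log2-(1+t)\log(1+t)-(1-t)\log(1-t)$$

is nonnegative and vanishes at $\pm1$. Since $-\psi''(t)=2/(1-t^2)$ is convex, $-\Delta\psi(t)\ge2h^2/(1-t^2)\ge h^2/d$.

Let $\ell$ be the affine function agreeing with $f$ at $\pm1$. Fix $\lambda>16\omega$ and put $\phi=\ell-f-\lambda\psi$. This function is continuous, vanishes at $\pm1$, and satisfies

$$\Delta\phi(t)\ge-\omega p+\lambda h^2/d.$$

Suppose its maximum is attained at an interior point $t$. Then $\Delta\phi(t)\le0$, so $h^2/d<p/16$ and hence $h=d$. One of $t\pm h$ is now an endpoint, which gives $-\omega p\le\Delta\phi(t)\le-\phi(t)$. In every case, $\max\phi\le\omega$. Therefore

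$$G(z+u,z-u)=2\{\ell(0)-f(0)\}\le2\omega+4\lambda\log2.$$

Let $\lambda\downarrow16\omega$ and use $2+64\log2<48$. □

### A.2 MOVING ERRORS THROUGH TIES

For a set $T$ of indices, a subscript $T$ denotes summation over $T$.

**Lemma 2 (Cancellation).** *Let $(z_c,u_c)$, $c=1,\dots,n$, be chords. Suppose that $\bar z=\sum_cz_c$ has mass one, that $\sum_cu_c=0$, and that $\chi(z_T,u_T)\le2/m$ for every nonempty $T$. If $k(c)$ is optimal at $z_c$, then*

$$\sum_cW_{k(c)}(u_c)\le4(M-1)\omega.$$

*Proof.* Suppose $i$ and $l$ are both optimal at $x$, where $x-\sigma z_T\in\mathcal C$ and $\sigma\ge|x|>0$. For $h=|x|/4$, (4) gives $\chi(x,hu_T)\le|x|/(8m)$. By (3),

$$h\{W_i(u_T)-W_l(u_T)\}=W_i(x+hu_T)+W_l(x-hu_T)-2F(x)\le\omega|x|.$$

Thus

$$W_i(u_T)-W_l(u_T)\le4\omega. \tag{7}$$

Number the candidates so that $W_i(\bar z)$ is nondecreasing. This ordering follows the neighborhood tree of Lattimore & Szepesvári (2019). Here we must also track the measure at which each tie occurs.

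We maintain a partition of the indices $c$ into possibly empty sets $T_1,\dots,T_M$, with the following invariant: for each $i<M$, candidate $i$ is optimal at $z_{T_i}+t\bar z$ for some $t\ge0$. Initially $T_i=\{c:k(c)=i\}$, and $t=0$ works. For $i=1,\dots,M-1$ in turn, we move all of $T=T_i$, if it is nonempty, to a later candidate.

If $i$ is optimal at $\bar z$, move $T$ to candidate $M$. Inequality (7) holds with $l=M$, $x=\bar z$, and $\sigma=1$.

Otherwise, the values $t\ge0$ for which $i$ is optimal at $z_T+t\bar z$ form a nonempty compact interval. Let $t$ be its right endpoint and put $x=z_T+t\bar z$. Some candidate $l$ overtakes $i$ there. Thus $l$ is optimal at $x$ and $W_l(\bar z)>W_i(\bar z)$, so $l>i$. Moreover, $x-(1+t)z_T\in\mathcal C$ and $|x|\le1+t$, so (7) holds. Move $T$ to $l$. If $l<M$, adding $x$ to the measure in the invariant for $l$ shows that the invariant persists.

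Each move decreases $\sum_iW_i(u_{T_i})$ by at most $4\omega$. After at most $M-1$ moves, this sum equals $W_M(\sum_cu_c)=0$. □

### A.3 LOGISTIC MOMENT MATCHING

Draw $P\sim\Pi$ and $D_m\sim P^m$. Let $\widehat P$ be the empirical measure, so that $\widehat Pg=m^{-1}\sum_jg(O_j)$.

**Lemma 3 (Routing).** *Let $I=I(P)\in\{1,\dots,n\}$ be measurable and take each value with positive probability. There are bounded measurable functions $g_c$ with the following property. Define*

$$q_c(D_m)=\frac{e^{\widehat Pg_c}}{\sum_{c'}e^{\widehat Pg_{c'}}},\qquad a_c=\mathbb E[\mathbf 1\{I=c\}P],\qquad b_c=\mathbb E[q_c(D_m)P].$$

*Then $z_c=(a_c+b_c)/2$ and $u_c=(a_c-b_c)/2$ satisfy the hypotheses of Lemma 2.*

*Proof.* For $n=1$, take $g_1=0$. Otherwise put $\bar z=\mathbb EP$ and $\rho=1/(72m^2n\log n)$. Over $\beta\in\mathbb R^n$ and $f_1,\dots,f_n\in L^2(\bar z)$, minimize

$$\mathbb E\Big[\log\sum_ce^{\beta_c+\widehat Pf_c}-\beta_I-\widehat Pf_I\Big]+\frac\rho2\sum_c\|f_c\|^2. \tag{8}$$

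Each observation has marginal law $\bar z$, so $\mathbb E|\widehat Pf|\le\|f\|$. The objective is convex, continuous, and unchanged by a common shift of $\beta$. Its first term is at least $\mathbb E[\max_c\beta_c-\beta_I]-2\sum_c\|f_c\|$. It is therefore coercive on $\sum_c\beta_c=0$ and attains its minimum. Take $g_c=\beta_c+f_c$ at a minimizer.

Put $\widehat a_c=\mathbb E[q_c\widehat P]$, and note that $\mathbb E[\mathbf 1\{I=c\}\widehat P]=a_c$. Differentiating (8) gives the usual moment equations of logistic regression (Berger et al., 1996), with a ridge term:

$$|b_c|=|a_c|,\qquad a_c-\widehat a_c=\rho f_c\,\bar z.$$

The model is convex, so $a_c,b_c\in\mathcal C$, and each $(z_c,u_c)$ is a chord. Also $\sum_ca_c=\sum_cb_c=\bar z$. Both $a_c$ and $\widehat a_c$ lie between $0$ and $\bar z$, so we may choose $|f_c|\le1/\rho$.

The first term of (8) is nonnegative, and the objective equals $\log n$ at zero. Thus $\sum_c\|f_c\|^2\le2\log n/\rho$, and Cauchy–Schwarz gives

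$$\sum_c\|a_c-\widehat a_c\|_1\le\sqrt{2\rho n\log n}=\frac1{6m}.$$

Let $H^2(x,y)=\int(\sqrt{dx}-\sqrt{dy})^2$. Since $H^2(x,y)\le\|x-y\|_1$, we have $H^2(a_T,\widehat a_T)\le1/(6m)$ for every $T$.

To compare $\widehat a_T$ with $b_T$, condition on $P$. Put $p=\mathbb E_Pq_T$ and $\varphi(o)=\mathbb E_P[q_T\mid O_1=o]$. By symmetry, $\mathbb E_P[q_T\widehat P]=\varphi P$. The variables $\varphi(O_j)-p$ are projections of $q_T-p$ onto mutually orthogonal subspaces (Hájek, 1968). Hence $m\operatorname{Var}_P\varphi\le\operatorname{Var}_Pq_T\le p$, and

$$H^2(\varphi P,pP)\le\operatorname{Var}_P(\varphi)/p\le1/m.$$

The case $p=0$ is trivial. Joint convexity of $H^2$ now gives $H^2(\widehat a_T,b_T)\le1/m$. Finally, the triangle inequality for $H$ yields

$$\chi(z_T,u_T)=\frac12\int\frac{(da_T-db_T)^2}{da_T+db_T}\le H^2(a_T,b_T)\le\frac{(1+6^{-1/2})^2}{m}<\frac2m.\qquad\square$$

### A.4 ASSEMBLING THE LOSS

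*Proof of Theorem 1.* Group tasks by their first optimal candidate, discarding groups of probability zero. With $a_c$ defined as in Lemma 3, initially $\sum_cF(a_c)=\mathbb EF(P)$. While two groups satisfy $G(a_c,a_{c'})\le96\omega$, merge them. Each merge lowers $\sum_cF(a_c)$ by $G(a_c,a_{c'})$. If $n$ groups remain, then

$$\mathbb EF(P)-\sum_cF(a_c)\le96(M-n)\omega.$$

Apply Lemma 3 to these groups, and choose $k(c)$ optimal at $z_c$. Lemma 1 gives

$$B_{k(c)}(a_c)+B_{k(c)}(b_c)=G(a_c,b_c)\le48\omega.$$

If $k(c)=k(c')$ for distinct groups, then $G(a_c,a_{c'})\le96\omega$, contrary to the stopping rule. Thus $k$ is injective.

Consider the rule that selects $k(c)$ with probability $q_c(D_m)$. Using $b_c=a_c-2u_c$ and Lemma 2, its meta-risk is

$$\begin{aligned}\mathbb EF(P)-\sum_cW_{k(c)}(b_c)&=\mathbb EF(P)-\sum_cF(a_c)+\sum_cB_{k(c)}(a_c)+2\sum_cW_{k(c)}(u_c)\\&\le\{96(M-n)+48n+8(M-1)\}\omega\le104M\omega.\end{aligned}$$

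Let $\gamma_c$ be independent standard Gumbel variables. Set $S_\gamma(k(c),o)=-g_c(o)-\gamma_c$, which is well defined because $k$ is injective. Give each unused candidate a constant loss exceeding all these bounded functions. For every sample, $S_\gamma$ selects $k(c)$ with probability $q_c(D_m)$ over $\gamma$ (McFadden, 1974). Some fixed $\gamma$ therefore has meta-risk at most $104M\omega$. Inequality (6) completes the proof. □

*Proof of Corollary 1.* Put $r=416MR_m^\star(\mathcal P)$. Losses induce finitely many selectors on $\mathcal O^m$; choose representatives $S_1,\dots,S_L$. By Theorem 1, the convex hull of the vectors $(R_{P,m}(S_l))_{l\le L}$, $P\in\mathcal P$, misses the open set $(r,\infty)^L$. A separating functional has nonnegative coefficients. Normalizing them gives the random loss in (i).

Theorem 4 of Anonymous (2027) states that direct episodic fitting over a $d$-parameter affine family has excess meta-risk at most $C\sqrt{(d\log(2M)+\log(2/\delta))/N}$, with probability at least $1-\delta$. The set of all losses is such a family with $d=sM$. Theorem 1 now gives (ii). □

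## B THE CYCLIC CONTROL MODEL

### B.1 CONSTRUCTION

Put $\eta=K^{-2}$. An observation is $(X,Y)$, where $X\in\mathbb Z_3\cup\{\bot\}$ and $Y\in\{-1,1\}$. Let $A=\mathbf 1\{X\ne\bot\}$ indicate that the state is revealed. The controls are

$$\zeta_1=A-\eta,\qquad\zeta_2=(A-\eta)Y.$$

Both are centered exactly when $\mathbb P(A=1)=\eta$ and $A$ is independent of $Y$. A task is thus specified by an arbitrary law $Q$ of $(X,Y)$ given $A=1$.

For each option $k\in\mathbb Z_3$, define its return and mean return by

$$v_k=\begin{cases}\eta+Y,&X=k-1,\\ \eta-Y,&X=k+1,\\ \eta-2,&X=k,\end{cases}\qquad U_k=\mathbb E_Qv_k,$$

with $v_k=0$ when $X=\bot$. A candidate is a pair $(k,\kappa)$ with stake $\kappa\in\{0,1/K,\dots,1\}$. The three candidates with stake zero are identified. Welfare is

$$w_{k,\kappa}=\frac12+\frac A6\Big(\kappa v_k-\frac{\eta\kappa^2}4\Big)\in[0,1].$$

Regret therefore equals $\eta/6$ times the regret measured by $V(k,\kappa)=\kappa U_k-\eta\kappa^2/4$.

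### B.2 A TWO-STAGE PROCEDURE

Set $\widehat U_k=\widehat Pv_k/\eta$ and $e=\max_k|\widehat U_k-U_k|$. Since $|v_k|\le2A$, we have $\mathbb Ee^2\le12K^2/m$. Direct loss maximizes $\kappa\widehat U_k-(\widehat PA)\kappa^2/4$. Its $V$-regret is at most $2e+|\widehat PA-\eta|/4$, with expectation at most $8K/\sqrt m$. This proves the stated bound for $S_0$.

For $x\in\mathbb Z_3$, define the corrected comparison

$$\widehat D_x=\widehat U_{x+1}-\widehat U_{x-1}-\frac2\eta\widehat P\zeta_2=\widehat P\Big[2Y+\frac A\eta(v_{x+1}-v_{x-1}-2Y)\Big].$$

This is an augmented inverse-probability estimator (Robins et al., 1994), with mean $U_{x+1}-U_{x-1}$. The expression in parentheses vanishes on $X=x$ and has magnitude at most five elsewhere. Put $s_x=Q(X\ne x)$. The triangle inequality in $L^2$ and the definition of the returns give

$$\mathbb E|\widehat D_x-\mathbb E\widehat D_x|\le\frac{2+5\sqrt{s_x/\eta}}{\sqrt m},\qquad U_{x+1}+U_{x-1}\le2\eta-s_x,\qquad U_x\le\eta-2+3s_x. \tag{9}$$

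The procedure chooses a stake $\widehat\kappa$ maximizing $\kappa\max_k\widehat U_k-\eta\kappa^2/4$. If the second-largest $\widehat U_k$ is below $-2\eta$, it chooses the option $\widehat k$ with the largest estimate. Otherwise, let $\widehat x$ have the smallest estimate. The procedure chooses $\widehat k=\widehat x+1$ if $\widehat D_{\widehat x}>0$, and $\widehat k=\widehat x-1$ if not.

Let $(k^\star,\kappa^\star)$ be optimal, with $U_{k^\star}=\max_kU_k$. The $V$-regret is

$$\{V(k^\star,\kappa^\star)-V(k^\star,\widehat\kappa)\}+\widehat\kappa(U_{k^\star}-U_{\widehat k}). \tag{10}$$

For a return $U$, an optimal stake is a nearest grid point to $2U/\eta$. Hence $|\widehat\kappa-\kappa^\star|\le1/K+2e/\eta$. The first term in (10) is at most $e|\widehat\kappa-\kappa^\star|$. For $m\ge K^{12}$, its expectation is at most $\sqrt{12/m}+24K^4/m\le4.5/\sqrt m$.

The second term is at most three. Its expected contribution on $\{e>\eta\}$ is at most $36K^6/m\le36/\sqrt m$.

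Now suppose $e\le\eta$ and $\widehat\kappa>0$. The largest estimate is positive, so its option has mean return above $-\eta$. If the other two estimates are below $-2\eta$, that option is best and the second term vanishes. Otherwise $U_{\widehat x+1}+U_{\widehat x-1}\ge-4\eta$, and (9) gives $s_{\widehat x}\le6\eta<1/2$. At most one index $x$ satisfies this inequality, and it depends only on the task. For this index $U_x\le19\eta-2<-\eta$, so the best option is $x+1$ or $x-1$. A wrong choice between them costs at most $|\widehat D_x-\mathbb E\widehat D_x|$. By (9), its expectation is at most $(2+5\sqrt6)/\sqrt m\le14.5/\sqrt m$.

The three contributions total $55/\sqrt m$. Multiplying by $\eta/6$ gives $R_m^\star(\mathcal P)\le10/(K^2\sqrt m)$.

### B.3 FAILURE OF EVERY LOSS

Put $\delta=(8m\eta)^{-1/2}$. For $x\in\mathbb Z_3$ and $\sigma\in\{-1,1\}$, let $Q_{x,\sigma}$ have $X=x$ and $\mathbb EY=\sigma\delta$. Let $\Pi_m$ be uniform on these six tasks. Under $Q_{x,\sigma}$,

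$$U_{x+\sigma}=\eta+\delta,\qquad U_{x-\sigma}=\eta-\delta,\qquad U_x=\eta-2.$$

The optimal candidate is $(x+\sigma,1)$. A stake $\kappa<1$ has $V$-regret at least $(1-\kappa)\eta/2\ge\eta/(2K)\ge2\delta$. Thus every other candidate has regret at least $\eta\delta/3$.

Couple samples from all six tasks. Use common indicators $A_1,\dots,A_m$ and common auxiliary randomness. Use one signal sequence $Y^\sigma$ for the three tasks with sign $\sigma$. Given the indicators, couple $Y^+$ and $Y^-$ maximally on the revealed indices, and draw their other entries independently. If $N$ indices are revealed, (5) bounds the probability of any disagreement on them by

$$\mathbb E\sqrt{2N\delta^2}\le\sqrt{2m\eta\delta^2}=1/2.$$

On the agreement event, the total loss of candidate $(k,1)$ on sample $(x,\sigma)$ has the form $\alpha^\sigma_k+\beta^x_k$. The two terms come from the unrevealed and revealed indices, respectively. If both samples with state $x$ select correctly, then

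$$\alpha^+_{x+1}+\beta^x_{x+1}\le\alpha^+_{x-1}+\beta^x_{x-1},\qquad\alpha^-_{x-1}+\beta^x_{x-1}\le\alpha^-_{x+1}+\beta^x_{x+1}.$$

The fixed tie order makes one of these inequalities strict. Adding them gives

$$\alpha^+_{x+1}-\alpha^-_{x+1}<\alpha^+_{x-1}-\alpha^-_{x-1}.$$

This cannot hold for all $x\in\mathbb Z_3$, since the two sides have equal sums. The argument uses the monotonicity of linear minimization (Rockafellar, 1970).

With probability at least $1/2$, one of the six selections is therefore wrong. Hence

$$\mathcal R_{\Pi_m,m}(S)\ge\frac1{12}\cdot\frac{\eta\delta}3=\frac1{36\sqrt8\,K\sqrt m}\ge\frac1{102K\sqrt m}.$$

For any $M\ge16$, take $K=\lfloor(M-1)/3\rfloor\ge M/4$ and pad the bank with candidates of welfare zero. The procedure and the lower bound are unaffected. Their ratio gives $\Gamma(M)\ge K/1020\ge M/4080$, which completes the proof of Theorem 2. □

## C THE COUNTABLE BANK

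### C.1 CONSTRUCTION

We build one finite block for each $m$. Let $\mathcal X=\{0,1\}^{2m}$. A *position* is a triple $(b,x,s)$ with side $b\in\{\mathrm L,\mathrm R\}$, $x\in\mathcal X$, and $s\in\{1,\dots,2m\}$.

Form a graph whose vertices are the permutations $\pi$ of $\mathcal X$. Join $\pi$ to $\pi\circ(x\ x')$ whenever $x$ and $x'$ agree in at most $m$ coordinates. Say that this edge *holds* the positions

$$(\mathrm L,x,s),\quad(\mathrm L,x',s),\quad(\mathrm R,\pi(x),s),\quad(\mathrm R,\pi(x'),s)$$

for every $s$ with $x_s=x'_s$. This list is the same from either endpoint. Let $\mathcal E_p$ be the set of edges holding position $p$.

A candidate is an edge set $c$ whose set of odd-degree vertices is $\{\mathrm{id}\}\triangle\{\pi_c\}$ for some, necessarily unique, permutation $\pi_c$. This is the standard mod-two homology cover of a graph. If an edge $e$ meets $\pi_c$, then $c\triangle\{e\}$ is a candidate whose permutation is the other endpoint of $e$.

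Observations are pairs consisting of a position and an edge set. Candidate $c$ covers one observation over each position:

$$Z_c=\{(p,\ c\setminus\mathcal E_p):p\text{ a position}\}.$$

Consequently,

$$c\text{ and }c'\text{ cover the same observation over }p\quad\Longleftrightarrow\quad c\triangle c'\subseteq\mathcal E_p. \tag{11}$$

Take the disjoint union of the blocks. Add two candidates, one covering all left observations and one covering all right observations. Welfare is the indicator of coverage.

**Lemma 4 (Star structure).** *Fix observations over $p=(\mathrm L,x,s)$ and $q=(\mathrm R,y,s')$ in one block, and suppose some candidate covers both. The candidates covering both include a distinguished member $c_0$ such that any observation outside $Z_{c_0}$ is covered by at most one of them. If a member $c$ has $\pi_c(x)=y$, every other member is $c\triangle\{e\}$ for a single edge $e$.*

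*Proof.* Every edge in $\mathcal E_p\cap\mathcal E_q$ has exactly one endpoint with $\pi(x)=y$. A vertex with $\pi(x)\ne y$ meets at most one such edge, namely the transposition of $x$ and $\pi^{-1}(y)$. These edges therefore form disjoint stars, centered at permutations with $\pi(x)=y$.

If $c$ and $c'$ cover both observations, (11) places $c\triangle c'$ in this forest. Its odd-degree vertices are $\{\pi_c\}\triangle\{\pi_{c'}\}$, so it is the path between them, and is empty if they coincide. Thus either there is only one member $c_0$, or the members are a candidate $c_0$ at the center of a star and the candidates $c_0\triangle\{e\}$ for the edges $e$ of that star. If two of the latter share an observation, (11) shows that both edges hold its position. Then $c_0$ covers it too. □

### C.2 LEARNING FROM THREE OBSERVATIONS

Let $(o_1,o_2,o_3)$ be covered by some candidate, with $o_1$ left and $o_2$ right. Apply Lemma 4 to $o_1,o_2$. Say that the triple *names* $c_0$ if $c_0$ covers $o_3$. Otherwise it names the unique member covering $o_3$. All other triples name the all-left candidate.

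List the all-left and all-right candidates, together with those named by the $m^3$ triples of sample indices. Select a listed candidate with greatest empirical welfare. This selection maximizes empirical welfare over the whole bank. Indeed, consider the sample points covered by any candidate. If they lie on one side, a listed candidate covers them. Otherwise choose a left point $o_1$ and a right point $o_2$ among them. Either $c_0$ covers them all and is named by $(o_1,o_2,o_1)$, or a point outside $Z_{c_0}$ names the original candidate.

We finish with the sample-compression argument of Littlestone & Warmuth (1986). For a fixed index triple, the named candidate is independent of the remaining observations. Its empirical welfare minus its population welfare is at most $3/m$ plus a centered sub-Gaussian variable with variance proxy $1/(4m)$. The expected maximum over the list is at most

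$$\frac3m+\sqrt{\frac{\log(m^3+2)}{2m}}.$$

The expected maximal empirical welfare is at least $\sup_iW_i(P)$. This proves the upper bound in Theorem 3.

### C.3 FOUR COUPLED SAMPLES

In block $m$, associate a task with each pair $(c,x)$. It draws a uniform side $b$ and a uniform coordinate $s$. It returns the point of $Z_c$ over $(\mathrm L,x,s)$ if $b=\mathrm L$, and over $(\mathrm R,\pi_c(x),s)$ otherwise. Let $\Pi_m$ be induced by a uniform pair $(c,x)$.

Candidate $c$ has welfare one on this task. A candidate covering points on only one side has welfare at most $1/2$. By Lemma 4, any remaining candidate is $c\triangle\{e\}$. The edge $e$ holds at most $m$ of the task's $2m$ positions on each side, so this candidate also has welfare at most $1/2$. Every wrong selection thus has regret at least $1/2$.

Draw $(c,x)$ uniformly, and independently draw $(b_j,s_j)_{j\le m}$. Obtain $x'$ by flipping every coordinate of $x$ outside $\{s_1,\dots,s_m\}$. Let $e$ join $\pi_c$ to $\pi_c\circ(x\ x')$, and put $c'=c\triangle\{e\}$. Given $(b_j,s_j)_{j\le m}$, the maps $(c,x)\mapsto(c,x')$ and $(c,x)\mapsto(c',x)$ are commuting involutions. Each of

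$$(c,x),\qquad(c,x'),\qquad(c',x),\qquad(c',x')$$

is therefore uniform and independent of $(b_j,s_j)_{j\le m}$. Generate all four samples from these draws, with common auxiliary randomness. Each task and its sample then have exactly the law prescribed by $\Pi_m$.

The edge $e$ holds every sampled position, so $c$ and $c'$ cover the same observations there. Also, $\pi_{c'}$ exchanges $\pi_c(x)$ and $\pi_c(x')$. At each index $j$, the two tasks of $c$ and the two tasks of $c'$ consequently produce the same unordered pair of observations.

Thus the sum of $S(c,\cdot)-S(c',\cdot)$ over the two samples of $c$ equals its sum over the two samples of $c'$. Correct selection on all four would make this number both nonpositive and nonnegative, with one inequality strict by the tie order. This is the trading obstruction for threshold rules (Taylor & Zwicker, 1992). At least one of the four selections is always wrong, so

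$$\mathcal R_{\Pi_m,m}(S)\ge\frac14\cdot\frac12=\frac18.$$

This completes the proof of Theorem 3. □
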